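# Differential approximation of MAX SAT and related problems under hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify MAX $k$SAT with hard constraints from a fixed finite language, over any finite domain, by differential approximability. For $m$ unweighted clauses and every sufficiently large fixed $k$, there are three cases. If the language has a Mal'tsev polymorphism, ratio $\Omega(m^{-1/2})$ is achievable; this exponent is optimal when the language has no majority polymorphism, unless **NP** = **RP**. If it has an idempotent Taylor polymorphism but no Mal'tsev one, the best ratio is $m^{-1+o(1)}$, and otherwise no positive ratio is achievable, unless **P** = **NP**. The main tool is a distribution on the solutions of a Mal'tsev system whose marginals can be computed exactly, even when counting solutions is #**P**-hard. We also determine which fixed valued constraint languages, with zero weights allowed, belong to **0-DAPX**.

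## 1 Introduction and preliminaries

This paper concerns satisfiability problems in which some constraints are mandatory and the remaining clauses are to be optimized. We measure a solution by its *differential approximation ratio*, that is, by the part of the distance from a worst feasible solution to a best one that it covers.

Fix a set $D$ of size $d\ge2$ and a finite set $\Delta$ of relations on $D$. A *cube* of size $r$ is a conjunction $x_{i_1}=a_1\wedge\dots\wedge x_{i_r}=a_r$, and a *clause* is the negation of a cube. An instance of MAX SAT($\Delta$) has $n$ variables, a set of *hard constraints* using relations of $\Delta$, and a list of $m\ge1$ clauses, possibly with repetitions. The feasible set $S\subseteq D^n$ consists of the assignments satisfying all hard constraints. We maximize over $S$ the number $f(x)$ of satisfied clauses. In MAX $k$SAT($\Delta$), clauses have size at most $k$. The usual problems have $D=\{0,1\}$ and $\Delta=\emptyset$. Note that $m$ does not count hard constraints.

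Guarantees concern instances with $S\neq\emptyset$. Put $\mathrm{opt}=\max_S f$ and $\omega=\min_S f$. The differential ratio of $x\in S$ is $(f(x)-\omega)/(\mathrm{opt}-\omega)$, and is 1 if $\mathrm{opt}=\omega$. A problem is in **0-DAPX** [2] if no polynomial algorithm always returns a solution of positive ratio, unless **P** = **NP**.

Escoffier and Paschos [10] obtained ratios of order $1/m$ for MAX SAT and its variants without hard constraints. They describe membership in **0-DAPX** as a major question behind their study, and recall that MAX WSAT, which has arbitrary hard clauses, lies in that class. Our aim is to describe what lies between these two extremes.

Without hard constraints, the exponent $1/2$ goes back to Håstad and Venkatesh [15], who studied the advantage over a random assignment. Constant differential ratios for constraints of arity two are given in [8]. Hard constraints have been studied under the standard ratio in [19, 18]. The closest general result is the recent dichotomy for bounded-degree ideal membership [1], which answers a question in [7]. It yields our ratio $1/m$ for bounded clause size directly, but gives neither a larger ratio nor an algorithm for long clauses.

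A *polymorphism* of $\Delta$ is an operation on $D$ which, applied coordinatewise, preserves every relation of $\Delta$. It is *idempotent* if $t(x,\dots,x)=x$. A *Mal'tsev* operation satisfies $t(x,y,y)=t(y,y,x)=x$. A *majority* operation satisfies $t(x,x,y)=t(x,y,x)=t(y,x,x)=x$. We call $\Delta$ *Taylor* if it has an idempotent polymorphism of arity at least 2 with $t(y,x,\dots,x)=\dots=t(x,\dots,x,y)$; this is equivalent to the usual definition [20]. Languages with a Mal'tsev polymorphism are Taylor. We write $\Delta^*$ for $\Delta$ together with all singleton unary relations.

| Language $\Delta$ | Boolean example | Approximation ratio | Inapproximability bound |
|---|---|---|---|
| Mal'tsev, with majority | $x=y$, $x\ne y$ | $\Omega(m^{-1/2})$ | reduces to the unconstrained case |
| Mal'tsev, without majority | linear equations | $\Omega(m^{-1/2})$ | $m^{-1/2+\epsilon}$, unless **NP** = **RP** |
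| Taylor, not Mal'tsev | 2SAT, Horn 3SAT | $1/m$ | $m^{-1+\epsilon}$, unless **P** = **NP** |
| not Taylor | 3SAT | | **0-DAPX** |

Table 1: MAX $k$SAT($\Delta$), for $k$ as in Theorem 1.

**Theorem 1.** *Fix $k\ge d+2$, or just $k\ge2$ if $\Delta=\Delta^*$. Let $\epsilon>0$.*

1. *If $\Delta$ has a Mal'tsev polymorphism, MAX $k$SAT($\Delta$) is approximable within differential ratio $2^{-1-(d-1)k/2}/\sqrt m$, even with rational clause weights. If $\Delta$ has no majority polymorphism, ratio $m^{-1/2+\epsilon}$ is impossible unless **NP** = **RP**. If it has one, the problem reduces affinely to Boolean MAX $k'$SAT with $O(m)$ clauses, for a constant $k'$.*
2. *If $\Delta$ is Taylor and has no Mal'tsev polymorphism, ratio $1/m$ is achievable, and ratio $m^{-1+\epsilon}$ is impossible unless **P** = **NP**.*
3. *If $\Delta$ is not Taylor, MAX $k$SAT($\Delta$) is in **0-DAPX**.*

For clauses of unbounded size, the border of positive ratios moves.

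**Theorem 2.** *If $\Delta$ has a Mal'tsev polymorphism, MAX SAT($\Delta$) is approximable within differential ratio $1/m$. Suppose that it has none, and that $d=2$ or $\Delta$ contains all unary relations. Then, under the Exponential Time Hypothesis (ETH), no polynomial algorithm guarantees a positive ratio.*

Theorem 3, at the end of Section 4, characterizes **0-DAPX** when the terms of the objective also come from a fixed language.

The algorithms of [10] use conditional expectations under the uniform distribution. Under Mal'tsev constraints these can be #**P**-hard to compute [3, 9]. An example is the relation $\pi(x)+\pi(y)+\pi(z)\equiv0 \pmod 2$ on $\{0,1,2\}$, where $\pi(0)=0$ and $\pi(1)=\pi(2)=1$. Our main step is to construct another distribution, for which the computation is always polynomial.

We leave three questions open: the exact exponent in the first row of Table 1, polynomial ratios with arbitrary weights in the third row, and long clauses for the Taylor languages not covered by Theorem 2.

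Call a relation *invariant* if it is preserved by all idempotent polymorphisms of $\Delta$. We use the following known results.

- **(F1)** Satisfiability of constraints over $\Delta^*$ is polynomial if $\Delta$ is Taylor [4, 23] (see [5] for the Mal'tsev case), and **NP**-complete otherwise [6].
- **(F2)** Every nonempty invariant relation is definable from $\Delta^*$ and equality by conjunction and existential quantification [13].
- **(F3)** Identify $D$ with $\{0,\dots,d-1\}$. If $\Delta$ is Taylor, one can test in polynomial time whether a rational polynomial of fixed degree vanishes on all solutions of a system over $\Delta^*$ [1, Theorem 1.3].
- **(F4)** If $\Delta$ has a Mal'tsev polymorphism and no majority polymorphism, there are an invariant set $B\subseteq D$, a nontrivial abelian group $G$ and a surjection $\pi:B\to G$ such that the relation $\pi(x)-\pi(y)+\pi(z)=\pi(w)$ on $B$ is invariant.

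For (F4), the variety generated by the algebra of idempotent polymorphisms is congruence modular and not congruence distributive [21]. It therefore admits type 1 or 2 [16, Theorem 9.10]. Some subalgebra then has a nontrivial abelian quotient [22, Proposition 3.1], and an abelian Mal'tsev algebra is affine [11].

A *congruence* of an algebra $S$ is an equivalence relation preserved by its operations. Congruences form a lattice with least element $0$ and greatest element $1$. We write $x/\alpha$ for the $\alpha$-class of $x$. With a Mal'tsev operation, congruences *permute*, meaning $\alpha\vee\beta=\alpha\circ\beta$, and the lattice is modular. With a majority operation, it is distributive. For $S\subseteq D^n$ and a set $I$ of coordinates, $\eta_I$ is the congruence of agreement on $I$, and $S_i$ is the projection of $S$ on coordinate $i$. Square brackets around a condition denote its indicator.

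## 2 Affine reductions between constrained satisfiability problems

Following [10], an *affine reduction* maps instances to instances, and maps the feasible solutions of the new instance onto those of the old one, in such a way that the objectives are affinely related and best solutions correspond. Both maps are polynomial. Such a reduction preserves differential ratios.

**Proposition 1.** *Up to a known additive constant:*

1. *a sum of $N$ functions of at most $k$ variables, with integer values in $[-M,M]$, counts the satisfied clauses in a list of at most $2Md^kN$ clauses of size at most $k$;*
2. *a sum of $N$ cubes on $n$ variables, with coefficients $\pm1$, counts the satisfied clauses in a list of at most $dnN$ clauses.*

**Proof.** The negative of a cube's indicator is the indicator of a clause, minus 1. For the first claim, write $g(x)=M-\sum_a(M-g(a))[x=a]$. For the second, use
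$$[x_1=a_1,\dots,x_r=a_r]=1-\sum_{s=1}^r\sum_{b\ne a_s}[x_1=a_1,\dots,x_{s-1}=a_{s-1},x_s=b].\qquad∎$$

In particular, the exponents in Table 1 also hold for the minimization and DNF versions. Ordinary MAX $k$SAT reduces affinely to every MAX $k$SAT($\Delta$), through any surjection $D\to\{0,1\}$.

**Proposition 2.** *Let $k$ be as in Theorem 1. Consider a system $J$ over a fixed finite set of invariant relations, and a sum $\varphi$ of $N$ functions of at most two variables, with bounded integer values. In polynomial time, one can either detect that $J$ is infeasible, or build an instance of MAX $k$SAT($\Delta$) with $O(N)$ clauses and the following property. After subtraction of a known constant, its feasible values are those of $\varphi$ on the solutions of $J$, and possibly $0$. Each solution of nonzero value yields a solution of $J$ with that value.*

*The same holds for MAX SAT($\Delta$), with polynomially many clauses, if $\varphi$ is a sum of cubes with coefficients $\pm1$.*

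**Proof.** Use (F2) to rewrite $J$ over $\Delta^*$, removing equalities by identification of variables. If $\Delta=\Delta^*$, apply Proposition 1.

Otherwise, report infeasibility if some variable is required to take two different values. Introduce a variable $z_a$ for each $a\in D$. Identify with $z_a$ every variable required to equal $a$, and delete the singleton constraints. Replace $\varphi$ by $\varphi\cdot[z_a=a\text{ for all }a]$. This adds at most $d$ variables to each term. Now apply Proposition 1. ∎

The next result shows that the hard constraints in the first row of Table 1 can be eliminated.

**Proposition 3.** *If $\Delta$ has both a Mal'tsev and a majority polymorphism, MAX $k$SAT($\Delta$) reduces affinely to Boolean MAX $k'$SAT with $O(m)$ clauses, where $k'=k(d-1)\lceil\log_2d\rceil$.*

**Proof.** Equip $S$ with the two operations. Let $\theta_1,\dots,\theta_N$ be the meet-irreducible congruences other than $1$ that lie above some $\eta_{\{i\}}$, listed so that larger ones come first. Each is given by a partition of some $S_i$. Their inclusions can be read from the binary projections of $S$, which are computable by (F1). The unique upper cover $\theta_s^+$ of $\theta_s$ is the meet of the listed congruences strictly above $\theta_s$.

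Put $\gamma_0=1$ and $\gamma_s=\theta_1\wedge\dots\wedge\theta_s$. Then $\gamma_N=0$ and $\gamma_{s-1}\le\theta_s^+$. For $j<s$ we have $\theta_j\not\le\theta_s$, so $\theta_j\vee\theta_s\ge\theta_s^+$. Distributivity gives
$$\gamma_{s-1}\vee\theta_s=\theta_s^+.$$
By permutability, a $\gamma_{s-1}$-class therefore meets every $\theta_s$-class inside its $\theta_s^+$-class.

We can thus generate a solution by choosing, for $s=1,\dots,N$, a $\theta_s$-class inside the $\theta_s^+$-class already determined. Every sequence of choices gives a solution, and every solution arises. Each choice has at most $d$ options. Encode it by a block of $\lceil\log_2d\rceil$ bits, fixing a surjection onto the options for each $\theta_s^+$-class.

By induction, the chosen $\theta_s$-class depends only on the blocks of the congruences $\theta_j\ge\theta_s$. Hence $x_i$ depends only on the blocks with $\theta_j\ge\eta_{\{i\}}$. There are at most $d-1$ of these, since the congruence lattice of $S_i$ is distributive and has length at most $d-1$. Every clause has become a computable $0/1$ function of at most $k'$ bits, and Proposition 1 applies. ∎

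## 3 Positive results

### 3.1 Mal'tsev constraints

Let $S$ be any nonempty finite set with a Mal'tsev operation. For congruences $\alpha\le\beta$, let $(\beta:\alpha)_x$ be the number of $\alpha$-classes in $x/\beta$. Choose a maximal chain of congruences $0=\theta_0<\dots<\theta_\ell=1$, and define
$$\mu_S(x)=\prod_{i=1}^{\ell}\frac1{(\theta_i:\theta_{i-1})_x}.$$
This is a probability distribution with full support: start from $S$ and descend the chain, each time choosing a subclass uniformly. Let $E_\alpha$ denote conditional expectation given the $\alpha$-class.

**Lemma 1.** *The distribution $\mu=\mu_S$ has the following properties.*

1. *It does not depend on the chain, and its image on a quotient $S/\alpha$ is $\mu_{S/\alpha}$.*
2. *For all congruences $\alpha,\beta$ and all $x\in S$,*
$$\frac{\mu(x/(\alpha\wedge\beta))}{\mu(x/\alpha)}=\frac{\mu(x/\beta)}{\mu(x/(\alpha\vee\beta))}.\tag{1}$$
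*Consequently, $E_\alpha E_\beta=E_\beta E_\alpha=E_{\alpha\vee\beta}$.*
3. *For all $x\in S$, $\mu(x)\ge2^{1-|S|}$.*

**Proof.** By permutability, every $\beta$-class in $x/(\alpha\vee\beta)$ meets $x/\alpha$, and the intersection is a single $(\alpha\wedge\beta)$-class. Thus
$$(\alpha\vee\beta:\beta)_x=(\alpha:\alpha\wedge\beta)_x.\tag{2}$$

For the first claim we follow the Jordan–Hölder argument, by induction on $|S|$. Let $\alpha$ and $\beta$ be the first nonzero members of two maximal chains. If they are equal, apply induction to $S/\alpha$. Otherwise $\alpha\wedge\beta=0$, and $\alpha\vee\beta$ covers both by modularity. By induction in $S/\alpha$ and $S/\beta$, we may assume that both chains pass through $\alpha\vee\beta$ and agree above it. By (2), the two remaining indices have product $(\alpha:0)_x(\beta:0)_x$ in either chain. This proves independence of the chain. The statement about quotients follows by taking a chain through $\alpha$.

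It also follows that, for $\gamma\le\gamma'$, the ratio $\mu(x/\gamma)/\mu(x/\gamma')$ is the product of the reciprocal indices along any maximal chain from $\gamma$ to $\gamma'$. Take such a chain $\gamma_0<\dots<\gamma_r$ from $\alpha\wedge\beta$ to $\alpha$. By modularity, the congruences $\gamma_i\vee\beta$ form a maximal chain from $\beta$ to $\alpha\vee\beta$, and $\gamma_i\wedge(\gamma_{i-1}\vee\beta)=\gamma_{i-1}$. Applying (2) to $\gamma_i$ and $\gamma_{i-1}\vee\beta$ gives
$$(\gamma_i\vee\beta:\gamma_{i-1}\vee\beta)_x=(\gamma_i:\gamma_{i-1})_x.$$
Multiplying over $i$ proves (1).

Within one $(\alpha\vee\beta)$-class, every $\alpha$-class meets every $\beta$-class. So (1) says that the $\alpha$-class and the $\beta$-class of a random point are independent given its $(\alpha\vee\beta)$-class. This gives the identities for conditional expectations.

Finally, the indices $n_i=(\theta_i:\theta_{i-1})_x$ satisfy $|x/\theta_i|\ge|x/\theta_{i-1}|+n_i-1$. Hence $\prod n_i\le2^{\sum(n_i-1)}\le2^{|S|-1}$. ∎

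Now fix a Mal'tsev polymorphism of $\Delta$, and let $S\subseteq D^n$ be a feasible set, equipped with this operation. Although $S$ may be exponentially large, its marginals can be computed from the distributions on subalgebras of $D$.

**Proposition 4.** *The probability under $\mu_S$ of any cube, of any size, is computable exactly in polynomial time. A cube of size $r$ that meets $S$ has probability at least $2^{-(d-1)r}$.*

**Proof.** By (F1) we can test whether the cube meets $S$, and if so find $x\in S$ in it. Expose its coordinates one at a time. Let $I$ be the set already exposed, let $i$ be the next coordinate, and put
$$V=\{z_i:z\in S,\ z|_I=x|_I\}.$$
By permutability, $x/(\eta_I\vee\eta_{\{i\}})=\{y\in S:y_i\in V\}$. Also $S/\eta_{\{i\}}$ is isomorphic to $S_i$. Lemma 1 therefore gives
$$\Pr_{y\sim\mu_S}\bigl[y_i=x_i\ \big|\ y|_I=x|_I\bigr]=\frac{\mu_{S_i}(x_i)}{\mu_{S_i}(V)}\ge2^{1-d}.\tag{3}$$
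Each of $S_i$ and $V$ is computed with $d$ satisfiability tests over $\Delta^*$. The distributions on the subalgebras of $D$ form a fixed finite table of rationals. Multiplying the factors (3) proves both claims. ∎

Let $h$ be an explicit rational combination of cubes. Proposition 4 lets us compute its expectation conditional on any feasible partial assignment. Fixing the variables successively, without decreasing this expectation, produces in polynomial time a solution $x^h\in S$ with $h(x^h)\ge Eh$.

**Proposition 5.** *If $\Delta$ has a Mal'tsev polymorphism, MAX SAT($\Delta$) is approximable within differential ratio $1/m$.*

**Proof.** We use the integrality argument of [10]. If $\mathrm{opt}>\omega$, full support gives $f(x^f)\ge Ef>\omega$. Thus $f(x^f)\ge\omega+1$, while $\mathrm{opt}-\omega\le m$. ∎

For bounded clause size, the commuting conditional expectations give a substitute for the Fourier expansion used in [15].

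**Proposition 6.** *If $\Delta$ has a Mal'tsev polymorphism, MAX $k$SAT($\Delta$), with rational clause weights, is approximable within differential ratio $2^{-1-(d-1)k/2}/\sqrt m$.*

**Proof.** Put $h=(f-Ef)^2$ and $\sigma^2=Eh$. The function $h$ is a combination of $O(m^2)$ cubes. The algorithm returns the better of $x^f$ and $x^h$.

If $f(x^h)\ge Ef+\sigma$, then $f(x^h)\ge\omega+\sigma$. Otherwise $\omega\le f(x^h)\le Ef-\sigma$, and so $f(x^f)\ge\omega+\sigma$. The returned value is thus at least $\omega+\sigma$.

It remains to bound $\mathrm{opt}-\omega$. Let $I_j$ be the set of variables of clause $j$, and let $U_j\subseteq L^2(\mu_S)$ be the space of functions depending only on $I_j$. The orthogonal projections onto the spaces $U_j$ commute by Lemma 1. Choose an orthonormal basis of common eigenvectors. Its members in $U_j$ form an orthonormal basis $\Phi_j$ of $U_j$, and $f-Ef$ lies in the span of $\Phi=\bigcup_j\Phi_j$.

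For $x\in S$, the sum $\sum_{\phi\in\Phi_j}\phi(x)^2$ is the same for every orthonormal basis of $U_j$. Using the normalized indicators of the $\eta_{I_j}$-classes, we get
$$\sum_{\phi\in\Phi_j}\phi(x)^2=\frac1{\mu_S(x/\eta_{I_j})}\le2^{(d-1)k}.$$
By Cauchy–Schwarz,
$$|f(x)-Ef|^2\le\sigma^2\sum_{\phi\in\Phi}\phi(x)^2\le\sigma^2m\,2^{(d-1)k}.$$
Hence $\mathrm{opt}-\omega\le2^{1+(d-1)k/2}\sigma\sqrt m$, as required. ∎

### 3.2 Taylor constraints

**Proposition 7.** *Let $\Delta$ be Taylor. For a polynomial objective of fixed degree, one can find in polynomial time a feasible solution whose value exceeds $\omega$ whenever $\mathrm{opt}>\omega$. In particular, MAX $k$SAT($\Delta$) is approximable within differential ratio $1/m$.*

**Proof.** Find $x\in S$ by (F1), and use (F3) to test whether $f-f(x)$ vanishes on $S$. If it does, return $x$. Otherwise, fix the variables one at a time so that it still does not vanish on the remaining solutions. This produces $y\in S$ with $f(y)\ne f(x)$. Return the better of the two.

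The objective of MAX $k$SAT($\Delta$) has degree at most $k(d-1)$ and integer values in $[0,m]$, which gives the last claim. ∎

## 4 Inapproximability

As discussed in [10], a gap in the optimum needs care in the differential setting, because the worst value is unknown. A solution of ratio at least $\delta$ has value at least $\delta\,\mathrm{opt}+(1-\delta)\omega$. It therefore suffices for a reduction to supply a lower bound on $\omega$ together with its gap. All reductions below do so. Throughout, $k$ is as in Theorem 1, and values are normalized as in Proposition 2.

**Proposition 8.** *If $\Delta$ is not Taylor, MAX $k$SAT($\Delta$) is in **0-DAPX**.*

**Proof.** Apply Proposition 2 to a system $J$ over $\Delta^*$, with $\varphi=1$. All feasible values are 0 or 1, and 1 occurs exactly when $J$ is satisfiable. In that case an algorithm with positive ratio must return a solution of value 1. Running it within its time bound and checking its output decides a problem that is **NP**-complete by (F1). ∎

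The next lemma extracts a disjunction from the absence of a Mal'tsev polymorphism. Its proof is in Appendix A.

**Lemma 2.** *If $\Delta$ has no Mal'tsev polymorphism, there are sets $\emptyset\ne B_0\subsetneq B\subseteq D$ and $\emptyset\ne C_0\subsetneq C\subseteq D$ such that $B$, $C$ and $R=(B_0\times C)\cup(B\times C_0)$ are invariant.*

**Proposition 9.** *If $\Delta$ has no Mal'tsev polymorphism, MAX $k$SAT($\Delta$) is inapproximable within differential ratio $m^{-1+\epsilon}$, for every $\epsilon>0$, unless **P** = **NP**.*

**Proof.** Assume $\epsilon<1$. Given a graph on $n$ vertices, introduce variables $x_v\in B$ and $y_v\in C$ for each vertex $v$. Impose $R(x_u,y_v)$ for each edge $uv$, and put
$$\varphi=\sum_v[x_v\notin B_0]\,[y_v\notin C_0].$$
The vertices counted by $\varphi$ form an independent set, and every independent set arises in this way. Proposition 2 gives an instance with $m=O(n)$ and $\omega\ge0$, whose optimum is the independence number. Ratio $m^{-1+\epsilon}$ would approximate that number within a factor $O(n^{1-\epsilon})$, which is **NP**-hard [24]. ∎

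For the exponent $1/2$ we adapt the powering and sampling of linear equations from [15]. We take random linear combinations, so that the expected objective is nonnegative at every assignment. This controls $\omega$.

**Proposition 10.** *If $\Delta$ has a Mal'tsev polymorphism and no majority polymorphism, MAX $k$SAT($\Delta$) is inapproximable within differential ratio $m^{-1/2+\epsilon}$, for every $\epsilon>0$, unless **NP** = **RP**.*

**Proof.** Assume $\epsilon<1/2$. Take $B,G,\pi$ from (F4), a prime $p$, and a surjective homomorphism $\chi:G\to\mathbb Z_p$. Fix $0<\eta\le1/6$ with $(1-\eta)^2\ge2^{-\epsilon/4}$.

Consider equations $L_e(u)=0$, where the $L_e$ are affine forms on $\mathbb Z_p^n$. Let $\mathrm{val}(u)$ be the fraction satisfied by $u$. It is **NP**-hard to distinguish $\max\mathrm{val}\ge1-\eta$ from $\max\mathrm{val}\le1/p+\eta$ [14]. Note that $1/p+\eta\le2/3$.

Put $N=n^{\lceil4/\epsilon\rceil}$ and $r=\lceil\log_2N\rceil$. Draw $N$ independent forms $\Lambda_j=\sum_{i=1}^r\lambda_{ji}L_{e_{ji}}$, choosing the equations $e_{ji}$ and the coefficients $\lambda_{ji}\in\mathbb Z_p$ uniformly and independently. Define
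$$\varphi(u)=\sum_{j=1}^N\bigl(p\,[\Lambda_j(u)=0]-1\bigr).$$
If $u$ satisfies all $r$ selected equations, then $\Lambda_j(u)=0$. Otherwise $\Lambda_j(u)$ is uniform. So $\varphi(u)$ has expectation $N(p-1)\mathrm{val}(u)^r$.

Let $T=p\sqrt{pnN}$, so that $T=O(N^{1/2+\epsilon/8})$. By Hoeffding's inequality and a union bound, with probability at least $1-2p^ne^{-2pn}\ge2/3$,
$$\bigl|\varphi(u)-N(p-1)\mathrm{val}(u)^r\bigr|\le T\qquad\text{for all }u.\tag{4}$$

Write $\Lambda_j(u)=\sum_i a_{ji}u_i+b_j$, with integers $0\le a_{ji}<p$. Introduce variables $x_i,y_j\in B$ and require
$$\pi(y_j)=\sum_i a_{ji}\pi(x_i).$$
These requirements are expressed by polynomially many applications of the relation in (F4), using auxiliary variables and one variable fixed to an element of $\pi^{-1}(0)$. Set $u_i=\chi(\pi(x_i))$. Every $u$ arises from a feasible solution, and $\Lambda_j(u)=\chi(\pi(y_j))+b_j$. Thus $\varphi$ is a sum of $N$ unary functions. Proposition 2 gives an instance with $m=O(N)$.

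Assume (4). In a no-instance, $(2/3)^r\le N^{-1/2}$, so every feasible value is at most $(p-1)\sqrt N+T\le2T$. In a yes-instance, $(1-\eta)^r\ge N^{-\epsilon/4}$, so $\mathrm{opt}\ge N^{1-\epsilon/4}-T$, while $\omega\ge-T$. A solution of ratio $\delta=m^{-1/2+\epsilon}$ then has value at least
$$\delta N^{1-\epsilon/4}-T=\Omega(N^{1/2+3\epsilon/4})-T,$$
which exceeds $2T$ for large $n$. We would obtain **NP** $\subseteq$ **BPP**, and hence **NP** = **RP**. ∎

Propositions 3 and 6–10 prove Theorem 1. Theorem 2 follows from Proposition 5 and the next result.

**Proposition 11.** *Suppose that $\Delta$ has no Mal'tsev polymorphism and that every two-element subset of $D$ is invariant. Under ETH, no polynomial algorithm guarantees a positive differential ratio for MAX SAT($\Delta$).*

**Proof.** Take $R$ from Lemma 2, and choose $b_0\in B_0$, $b_1\in B\setminus B_0$, $c_0\in C_0$ and $c_1\in C\setminus C_0$.

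Split a 3SAT formula with $M$ clauses into at most $\ell=\lceil\sqrt M\rceil$ groups of at most $\ell$ clauses. For each group $g$, let $V_g$ be the set of assignments to its variables that satisfy it. We regard these sets as disjoint; each has size at most $8^\ell$.

For every $v\in\bigcup_gV_g$, introduce $x_v\in\{b_0,b_1\}$ and $y_v\in\{c_0,c_1\}$. Impose $R(x_u,y_v)$ for every ordered pair of inconsistent assignments $u,v$, including pairs within a group. Put
$$\varphi=\prod_g\bigl(1-[x_v=b_0\ \forall v\in V_g]\bigr)\bigl(1-[y_v=c_0\ \forall v\in V_g]\bigr).$$
This $0/1$ function is a signed sum of at most $4^\ell$ cubes.

A satisfying assignment of the formula gives a solution with $\varphi=1$: set $(x_v,y_v)=(b_1,c_1)$ on its restrictions to the groups, and $(b_0,c_0)$ elsewhere. Conversely, if $\varphi=1$, choose $u_g,v_g\in V_g$ with $x_{u_g}=b_1$ and $y_{v_g}=c_1$. The hard constraints make every $u_g$ consistent with every $v_h$. Hence $u_g=v_g$, and these assignments together satisfy the formula.

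By Proposition 2, a polynomial algorithm with positive ratio would decide 3SAT in time $2^{O(\sqrt M)}$. This contradicts ETH [17]. ∎

We finish by restricting the objective as well. Let $\Gamma$ be a finite set of partial functions $g:D^r\to\mathbb Z$, of various arities. An instance of MAX VCSP($\Gamma$) is a list of terms $g(x_{i_1},\dots,x_{i_r})$ with nonnegative integer weights, of total weight $W$. An assignment is feasible if all terms, including those of weight zero, are defined. We maximize their weighted sum.

Let $\Delta$ now consist of the domains of the functions in $\Gamma$, and let $\mathcal E$ be its set of unary polymorphisms. Call a nonempty set $C\subseteq D$ *tame* if the restriction of $\Delta$ to $C$ is Taylor. Call $e\in\mathcal E$ tame if its image lies in a tame set. For a nonnegative vector $w$, define
$$F_w(e)=\sum_{g\in\Gamma}\ \sum_{a\in\operatorname{dom}g}w_{g,a}\,g(e(a)),\qquad e\in\mathcal E.$$
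Say that $\Gamma$ is *degenerate* if $\mathcal E$ has no tame member, or if some $F_w$ is nonconstant and takes its minimum at every tame member.

**Theorem 3.** *If $\Gamma$ is degenerate, MAX VCSP($\Gamma$) is in **0-DAPX**. Otherwise, it is approximable within differential ratio $\Omega(1/W)$. Degeneracy is decidable.*

The proof is in Appendix B.

## A Proof of Lemma 2

The first step is a known local criterion for Mal'tsev operations (see [12]); we include the argument. For nonempty $P,Q\subseteq D^2$, call $(P,Q)$ *good* if some idempotent polymorphism $t$ satisfies $t(a,b,b)=a$ for all $(a,b)\in P$ and $t(c,c,e)=e$ for all $(c,e)\in Q$.

Suppose that all pairs with $|P|=|Q|=1$ are good. We show by induction on $|P|+|Q|$ that all pairs are good. By symmetry, assume $|P|\ge2$, and choose $(a,b)\in P$. Let $t$ witness that $(P\setminus\{(a,b)\},Q)$ is good, and let $s$ witness that $(\{(a,t(a,b,b))\},Q)$ is good. Substitution shows that
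$$s\bigl(x,\,t(x,y,y),\,t(x,y,z)\bigr)$$
is a witness for $(P,Q)$. Taking $P=Q=D^2$ would give a Mal'tsev polymorphism.

Some pair $(\{(a,b)\},\{(c,e)\})$ is therefore not good. Equivalently, the invariant relation generated by $(a,c),(b,c),(b,e)$ omits $(a,e)$.

For an invariant binary relation $R$ with projections $B$ and $C$, put
$$B_0=\{x\in B:\{x\}\times C\subseteq R\},\qquad C_0=\{y\in C:B\times\{y\}\subseteq R\}.$$
For the generated relation above, $R\ne B\times C$, and idempotence gives $b\in B_0$ and $c\in C_0$. Among all invariant $R\ne B\times C$ with $B_0$ and $C_0$ nonempty, choose one with $|B|$ minimum.

Let $y\in C\setminus C_0$. The set $B'=\{x:(x,y)\in R\}$ is invariant and satisfies $B_0\subseteq B'\subsetneq B$. If $B'\ne B_0$, then $R\cap(B'\times C)$ is another relation of the same kind, with projections $B'$ and $C$. This contradicts minimality. Hence $B'=B_0$ for every such $y$, and $R=(B_0\times C)\cup(B\times C_0)$. ∎

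## B Proof of Theorem 3

*The algorithm.* Suppose that $\Gamma$ is not degenerate. For each tame set $C$, test by (F1) whether the instance has a solution in $C^n$. If it does, apply Proposition 7 to the instance restricted to $C$; each term agrees on its domain with a polynomial of bounded degree. Return the best solution found. At least one is found, since a tame member of $\mathcal E$ maps any solution to a solution in some such $C^n$.

Suppose that the returned value is $\omega<\mathrm{opt}$. By Proposition 7, the objective $f$ then equals $\omega$ on every solution whose values lie in a tame set. Let $x^*$ be optimal, and let $w_{g,a}$ be the total weight of the terms with function $g$ whose arguments take the value $a$ under $x^*$. Then $F_w(e)=f(e\circ x^*)$. This function is at least $\omega$ on $\mathcal E$, equals $\omega$ at every tame member, and equals $\mathrm{opt}$ at the identity. So $\Gamma$ is degenerate, a contradiction.

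The returned value is thus at least $\omega+1$ whenever $\mathrm{opt}>\omega$. Since $\mathrm{opt}-\omega=O(W)$, the ratio is $\Omega(1/W)$.

*Hardness.* For $B\subseteq D$, let $\Delta_B$ be $\Delta$ together with the singletons of the elements of $B$. If $B$ lies in no tame set, satisfiability over $\Delta_B$ is **NP**-complete. Indeed, a core of $\Delta_B$ is induced on a set $C\supseteq B$, which is not tame. Passing to a core and then adding all singletons preserves complexity [6], so (F1) applies.

If $\mathcal E$ has no tame member, then a core of $\Delta$ itself is not tame. Finding a feasible solution is then **NP**-hard.

Otherwise, take $w$ witnessing degeneracy. The conditions on $w$ are rational and linear, so we may assume it is integral. Let $\nu=\min F_w$ and $U=\{e:F_w(e)>\nu\}$. This set is nonempty and has no tame member. Choose $e_0\in U$ minimizing $|\mathcal Ee_0|$, and put $B=e_0(D)$. If $h\in\mathcal E$ and $he_0\in U$, then $\mathcal Ehe_0\subseteq\mathcal Ee_0$, and minimality gives equality. Hence
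$$he_0\in U\quad\Longrightarrow\quad h'he_0=e_0\ \text{ for some }h'\in\mathcal E.\tag{5}$$

Let $J$ be a system over $\Delta_B$. We may assume that no variable has two different singleton constraints. Introduce variables $z_a$ for $a\in D$, and identify with $z_b$ each variable required to equal $b$. Include the other constraints of $J$ as terms of weight zero. For every $g\in\Gamma$ and $a=(a_1,\dots,a_r)\in\operatorname{dom}g$, add

- the term $g(z_{a_1},\dots,z_{a_r})$ with weight zero;
- the term $g(z_{e_0(a_1)},\dots,z_{e_0(a_r)})$ with weight $w_{g,a}$.

In a feasible solution, the map $h:a\mapsto z_a$ belongs to $\mathcal E$, and the value is $F_w(he_0)\ge\nu$.

If $J$ is satisfiable, there is a feasible solution in which $h$ is the identity. So $\mathrm{opt}>\nu$, and any solution of positive ratio has value above $\nu$. Conversely, consider a solution of value above $\nu$. Composing it with the map $h'$ from (5) gives a feasible solution with $z_b=b$ for all $b\in B$, and thus a solution of $J$. An algorithm with positive ratio would therefore decide satisfiability over $\Delta_B$, which is **NP**-complete.

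*Decidability.* The Taylor property is decidable (see [12]), so $\mathcal E$ and its tame members can be listed. It remains to test the feasibility of a linear system in $w\ge0$ and $\nu$: we require $F_w(e)\ge\nu$ for all $e$, equality for tame $e$, and $\sum_e(F_w(e)-\nu)\ge1$. ∎
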